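\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\A}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Langevin diffusion or Randomized Hamiltonian Monte Carlo:\\ a sharp comparison of relaxation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Hamiltonian Monte Carlo (RHMC) with persistence $\alpha$ ranges from full momentum refreshment ($\alpha=0$) to the kinetic Langevin diffusion ($\alpha=1$). We ask which member of this family is the fastest once each is optimally tuned. Let $\tau_\alpha$ be the best $\LL_2$ relaxation time, in units set by the Lipschitz constant of the gradient, and let $\kappa$ be the condition number. It is known that $\sqrt\kappa\lesssim\tau_\alpha\lesssim\kappa$. We prove one more constraint, $\tau_0\lesssim\tau_\alpha^{3/2}$, in any dimension and without convexity. We then show that, up to logarithms, the pair $(\tau_0,\tau_1)$ obeys no other dimension-free constraint. In particular, there are targets on which full refreshment achieves the whole square-root acceleration, while the Langevin diffusion achieves none for any damping. The reverse is impossible: if the Langevin diffusion relaxes in time $\sqrt\kappa$, then full refreshment needs at most $\kappa^{3/4}$, and this exponent is attained.
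\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\Pi(\bx)\propto\exp\{-\Phi(\bx)\}$ be a density on $\R^d$ from which samples are required. Kinetic samplers add a velocity $\bv\in\R^d$, and run a Markov process that preserves
\[
\Pi_*(\bx,\bv)\propto\exp\{-\Phi(\bx)-|\bv|^2/2\}.
\]
We work under the following condition, which does not involve convexity.

\begin{assumption}\label{as}
The potential $\Phi\in C^\infty(\R^d)$ satisfies $-M\mathbf I_d\preceq\nabla^2\Phi\preceq M\mathbf I_d$, and $\Pi$ satisfies the Poincar\'e inequality $m\Var_\Pi(f)\le\int|\nabla f|^2\dd\Pi$ with best constant $m>0$.
\end{assumption}

The condition number is $\kappa\triangleq M/m\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

Hamiltonian dynamics have generator $\A\triangleq\bv\cdot\nabla_{\bx}-\nabla\Phi\cdot\nabla_{\bv}$. They conserve energy, so the velocity must be refreshed. RHMC \cite{BS} does this at the jumps of a Poisson process with intensity $\lambda$. At each jump, $\bv$ is replaced by $\alpha\bv+\sqrt{1-\alpha^2}\,\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Gaussian and $\alpha\in[0,1)$ is the persistence. We call $\gamma\triangleq(1-\alpha)\lambda$ the damping. The value $\alpha=1$, with $\lambda=\infty$, stands for the Langevin diffusion
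\[
\dd\boldsymbol X_t=\boldsymbol V_t\,\dd t,\qquad
\dd\boldsymbol V_t=-\nabla\Phi(\boldsymbol X_t)\,\dd t-\gamma\boldsymbol V_t\,\dd t+\sqrt{2\gamma}\,\dd\boldsymbol W_t .
\]
Write $\mathbf P^t$ for the semigroup and $\|\cdot\|$ for the norm of $\LL_2(\Pi_*)$. The relaxation time and its optimally tuned value are
\[
t(\alpha,\gamma)\triangleq\inf\{t\ge0:\|\mathbf P^tf\|\le e^{-1}\|f\|\text{ for all centered }f\},\qquad
\tau_\alpha\triangleq\sqrt M\,\inf_{\gamma>0}t(\alpha,\gamma).
\]
The factor $\sqrt M$ makes $\tau_\alpha$ invariant under dilations of the target.

In their work on Metropolis Adjusted Langevin Trajectories (MALT), Riou-Durand and Vogrinc refined a result of \cite{DPBD}. For strongly log-concave targets they obtained a mixing rate proportional to $1+\alpha$, and they identified the limit $\alpha\to1$ with the Langevin diffusion; see \cite[Theorem 2, Proposition 6]{RV}. They read this as an argument for partial refreshment. It is, however, a comparison between guarantees. Our question concerns the processes themselves: \emph{on a given target, how much can be gained or lost by changing the persistence, if the damping is then tuned again?}

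Existing results treat each process separately. Hypocoercivity gives $\tau_\alpha\lesssim\kappa$; see \cite{ADNR,DMS}. The theory of lifts gives $\tau_\alpha\gtrsim\sqrt\kappa$; see \cite{EL}. For log-concave targets the lower bound is attained, both by the Langevin diffusion \cite{CLW} and by full refreshment \cite{LW}; see \cite{MSWW,MW} for recent work on accelerated mixing of RHMC. For general targets, these bounds yield $\tau_0\lesssim\tau_1^2$ and $\tau_1\lesssim\tau_0^2$. We know of no better comparison, and of no earlier example where $\tau_0$ and $\tau_1$ differ by a power of $\kappa$.

The closest precedent is in reaction rate theory. At low friction, weak and strong collisions give escape rates whose ratio grows with the height of the barrier; see \cite{HTB,Kr,SW}. That height is only logarithmic in $\kappa$. Our examples amplify this classical effect through a heat bath in the style of \cite{Zw}.

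Our contributions are the following.
\begin{itemize}
\item In Section \ref{s2}, we characterize $t(\alpha,\gamma)$ up to absolute constants by a variational formula.
\item In Section \ref{s3}, we compare all persistences on an arbitrary target. In particular, we improve $\tau_0\lesssim\tau_1^2$ to $\tau_0\lesssim\tau_1^{3/2}$.
\item In Section \ref{s4}, we realize every pair $(\tau_0,\tau_1)$ that these bounds allow, up to logarithms. Thus the exponent $3/2$ is sharp, and so is the exponent $2$ in the other direction.
\end{itemize}
Appendix \ref{sA} lists the notation, and the remaining appendices contain the proofs.

\section{A variational formula for relaxation times}\label{s2}

Let $N\triangleq\nabla_{\bv}^*\nabla_{\bv}$ and $H\triangleq\nabla_{\bx}^*\nabla_{\bx}$, with adjoints taken in $\LL_2(\Pi_*)$. These operators commute. We write $u=\sum_{k\ge0}u_k$ for the Hermite expansion in the velocity, so that $Nu_k=ku_k$, and we set $u_\perp\triangleq u-u_0$. Unless stated otherwise, \emph{even} and \emph{odd} refer to the flip $\bv\mapsto-\bv$. The operator $\A$ is antisymmetric and exchanges the two parities.

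By Mehler's formula, the generator is $\cL=\A-\psi$, where $\psi=\psi(N)$ is given by $\psi(0)=0$ and
\begin{equation}\label{psi}
\psi(k)=\gamma(1+\alpha+\dots+\alpha^{k-1}),\qquad
(1-e^{-1})(\gamma k\wedge\lambda)\le\psi(k)\le\gamma k\wedge\lambda,\qquad k\ge1 .
\end{equation}
Call $u\in\LL_2(\Pi_*)$ \emph{admissible} if it is even and the distributions $\nabla_{\bv}u$ and $\A u$ belong to $\LL_2(\Pi_*)$. Then $\A u$ is odd, and we may define
\[
\cE(u)=\cE_{\alpha,\gamma}(u)\triangleq\|\psi^{1/2}u\|^2+\|\psi^{-1/2}\A u\|^2 .
\]

\begin{proposition}\label{var}
Suppose that Assumption \ref{as} holds, and let $\alpha\in[0,1]$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] Every admissible $u$ satisfies $\Var(u)\le2\,t(\alpha,\gamma)\,\cE(u)$.
\item[(ii)] If $\Var(u)\le C\,\cE(u)$ for all even $u\in C_c^\infty(\R^{2d})$, then $t(\alpha,\gamma)\le21\,C$.
\end{enumerate}
\end{proposition}

Forms of this kind are classical for resolvents of non-reversible generators \cite{KLO}, and for $\alpha=1$ this is essentially the seminorm of \cite{AAMN}. What we use here is that the form determines the relaxation time from both sides, uniformly in $\alpha$. Stronger refreshment increases the first term of $\cE$ and decreases the second, so no monotonicity in $\alpha$ should be expected.

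We also need a version of the elliptic estimate of \cite{DMS}.

\begin{lemma}\label{dms}
Suppose that Assumption \ref{as} holds and that $\nabla^2\Phi\succeq-\beta\mathbf I_d$ with $\beta>0$. For $u\in C_c^\infty(\R^{2d})$,
\[
\ip{u_0}{H(\beta+H)^{-1}u_0}\le2\beta^{-1}\|(\A u)_1\|^2+4\|u_2\|^2 .
\]
\end{lemma}

The known bounds recalled in the introduction follow, for every persistence.

\begin{proposition}\label{known}
Under Assumption \ref{as}, for all $\alpha\in[0,1]$ and $\gamma>0$,
\begin{equation}\label{easy}
t(\alpha,\gamma)\ge\frac1{4\gamma}\vee\frac\gamma{2m},\qquad \sqrt\kappa\lesssim\tau_\alpha\lesssim\kappa .
\end{equation}
If $\Phi$ is convex, then $\tau_\alpha\asymp\sqrt\kappa$.
\end{proposition}

These three statements are proved in Appendix \ref{sB}. The last one shows that, on log-concave targets, the persistence matters only through an absolute constant.

\section{Comparison of momentum refreshments}\label{s3}

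\begin{theorem}\label{comp}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(i)] For $0\le\alpha\le\alpha'<1$,
\[
\Big(\frac{1-\alpha'}{1-\alpha}\Big)^{1/2}\lesssim\frac{\tau_{\alpha'}}{\tau_\alpha}\lesssim\Big(\frac{1-\alpha}{1-\alpha'}\Big)^{1/2}.
\]
\item[(ii)] For every $\alpha\in[0,1]$, we have $\tau_0\lesssim\tau_\alpha^{3/2}$ and $\tau_\alpha\lesssim\tau_0^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sC}. Part (i) compares the multipliers \eqref{psi}, and says nothing in the Langevin limit. The second bound of (ii) restates \eqref{easy}.

The main point is the first bound of (ii). Take $M=1$ and $\gamma\le1$. We show that a test function can be smoothed at scale $\sqrt\gamma$ with a controlled commutator with $\A$. In effect, only Hermite degrees up to $1/\gamma$ then matter. On these degrees the Langevin multiplier ranges over $[\gamma,1]$, so full refreshment at intensity $\sqrt\gamma$ is within a factor $\gamma^{-1/2}$ of it.

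This gives an explicit conversion rule. In the original units, for $\gamma\le\sqrt M$,
\[
t\big(0,\gamma^{1/2}M^{1/4}\big)\lesssim\big(\sqrt M/\gamma\big)^{1/2}\,t(1,\gamma).
\]

\section{Targets that separate the samplers}\label{s4}

\begin{theorem}\label{sharp}
Let $R$ exceed a large enough absolute constant, and let $T_0,T_1\in[R,R^2]$ satisfy $T_0\le T_1^{3/2}$. There exist a dimension $d$ and a target satisfying Assumption \ref{as}, with $\kappa\asymp R^2$, such that
\[
\frac{T_0}{\sqrt{\log R}}\lesssim\tau_0\lesssim T_0\log R,\qquad\text{and}\qquad
\tau_\alpha\asymp T_1\quad\text{for all }\alpha\in[1-1/T_1,1].
\]
\end{theorem}

Combined with Proposition \ref{known} and Theorem \ref{comp}, this identifies the limit points of $(\log\tau_0,\log\tau_1)/\log\kappa$ as $\kappa\to\infty$. They form the pentagon
\[
\{(e_0,e_1)\in[\tfrac12,1]^2:\ e_0\le\tfrac32e_1\}.
\]
Its three vertices off the diagonal are as follows, up to logarithms.
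\begin{center}
\begin{tabular}{|l|c|c|}\hline
&Full refreshment&Langevin diffusion\\\hline
Only full refreshment accelerates&$\kappa^{1/2}$&$\kappa$\\
The Langevin diffusion accelerates fully&$\kappa^{3/4}$&$\kappa^{1/2}$\\
Only the Langevin diffusion accelerates&$\kappa$&$\kappa^{2/3}$\\\hline
\end{tabular}
\end{center}
The worst value of $\tau_1/\tau_0$ is thus $\kappa^{1/2}$, and that of $\tau_0/\tau_1$ is $\kappa^{1/3}$, again up to logarithms. The first two rows also show that both bounds of Theorem \ref{comp}(i) are sharp up to logarithms for $\alpha=0$, by taking $\alpha'=1-1/T_1$.

\subsection{A slow coordinate coupled to a heat bath}

The target consists of a Gaussian coordinate $y$ of scale $R$, coupled to $n$ identical particles. Fix a smooth $\varrho:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $q(s)\triangleq\varrho(2|s|)$ and
\begin{equation}\label{par}
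c_-\triangleq\frac{\sqrt{T_1}}R,\qquad c_+\triangleq c_-\wedge\frac{T_0}{R^2},\qquad\omega\triangleq\frac{R^2c_+}{T_0}.
\end{equation}
Then $1/R\le c_+\le c_-\le1$ and $\omega\le1$.

One particle has position $(x,z_1,z_2)$, velocity $(v,v_1,v_2)$ and potential $U(x)+(a_1^2+a_2^2)/2$, where $a_1\triangleq z_1$ and $a_2\triangleq(1+\omega)z_2$. With $b\triangleq R^2$, the symmetric well $U$ is defined by
\[
U(b)=0,\qquad U'(x)=\frac{x\sqrt{b^2+(x^2-b^2)^2}}{b^2+x^2}.
\]
This well is deep and has a ledge near each of $\pm b$, where the slope is of order one. Let $\pi$ and $\pi_*$ be the Gibbs laws of one particle, in position and in phase space. For functions of one particle, the symbols $\A$, $N$, $\nabla_{\bv}$, $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $\pi_*$.

Let $Z\triangleq\int e^{-U}\dd x$ and $E\triangleq U(x)+v^2/2$. We attach three functions to the ledges and three to the pair of oscillators:
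\begin{align*}
g_\ell&\triangleq\sqrt Z\,U'q(U),&
\theta_\ell&\triangleq-\sqrt Z\int_0^vq(E-s^2/2)\,\dd s,&
\chi_\ell&\triangleq\sqrt Z\,q(E),\\
g_o&\triangleq a_1a_2,&
\theta_o&\triangleq\frac{v_1a_2-(1+\omega)a_1v_2}{\omega(2+\omega)},&
\chi_o&\triangleq a_1a_2+v_1v_2 .
\end{align*}
Since $\A E=0$, differentiation gives
\begin{equation}\label{alg}
\A\theta_\ell=g_\ell,\qquad\A\chi_\ell=0,\qquad\A\theta_o=g_o,\qquad\A\chi_o=\omega(a_1v_2-v_1a_2).
\end{equation}
The coupling function $g$ is $g_o+(c_-+c_+\sgn x)\,g_\ell$ minus its mean.

For a function $\varphi$ of one particle, let $\varphi^{(i)}$ be its value at particle $i$, and set
\[
S[\varphi]\triangleq n^{-1/2}\sum_{i=1}^n\big(\varphi^{(i)}-\pi_*(\varphi)\big).
\]
The intended interaction is $-yS[g]$. We truncate it to keep the Hessian bounded. Let $\iota_L(s)\triangleq\int_0^s\varrho(|s'|/L)\,\dd s'$ for $L\ge1$, and define
\[
\zeta(y)\triangleq\iota_L(y),\qquad Q\triangleq\frac{|\nabla S[g]|^2}{2\|\nabla g\|^2},\qquad G\triangleq\iota_{KL}(S[g])\,\varrho(Q).
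\]
The target $\Pi$ on $\R^{1+3n}$ is the following law. The coordinate $y$ is $\mathcal N(0,R^2)$. Given $y$, the positions of the particles have law proportional to $e^{\zeta(y)G}\pi^{\otimes n}$. We write $p$ for the velocity of $y$, and $\E_y$ for conditional expectation given $y$.

\begin{lemma}\label{reg}
Let $K$ be a large enough absolute constant. For any $L\ge1$ and all large $n$, Assumption \ref{as} holds with $M\asymp1$ and $\kappa\asymp R^2$. Moreover, every $\phi\in H^1(\Pi)$ satisfies
\begin{equation}\label{two}
\|\phi-\E_y\phi\|+\|(\E_y\phi)'\|\lesssim\|\nabla\phi\| .
\end{equation}
\end{lemma}

\subsection{Reduction to a single particle}

The following picture guides the construction, although the proofs do not rely on it. The bath exerts a friction on $y$, equal to the integrated autocovariance of $g$.

A particle that leaves a ledge falls into the well and becomes very fast. Between full refreshments it keeps its energy, and visits the two ledges in turn. Its pushes cancel if they have opposite signs (the term $c_-$), and accumulate if they have the same sign (the term $c_+$). Under the Langevin diffusion, even a weak damping takes enough energy from a fast particle to prevent its return, so each push counts once. Finally, the oscillators act on $y$ as an added mass $\omega^{-2}$, for both samplers.

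For the rigorous statement, define, on the space of one particle or of the whole system,
\[
[u]_+\triangleq\lambda\|u_\perp\|^2\wedge\gamma\|\nabla_{\bv}u\|^2,\qquad
[u]_-\triangleq\lambda^{-1}\|u\|^2+\gamma^{-1}\|(1+N)^{-1/2}u\|^2 .
\]
The terms involving $\lambda$ are dropped when $\alpha=1$. Let $\cP$ be the class of smooth functions of one particle whose derivatives of all orders grow at most polynomially.

\begin{proposition}\label{transfer}
Fix $\gamma\in(0,1]$. Let $\chi\in\cP$ be even with $\chi_\perp\ne0$. Let $\theta\in\cP$ be odd with $\A\theta=g+r+\mathrm{const}$, where $r\in\cP$ depends only on $(x,v)$. If $L$ and then $n$ are large enough, then for all $\alpha\in[0,1]$,
\begin{align}
t(\alpha,\gamma)&\gtrsim\frac{R^2\ip\chi g^2}{[\chi]_++[\A\chi]_-},\label{low}\\
t(\alpha,\gamma)&\lesssim\frac{1+\omega^2\|\theta\|^2}\gamma+R^2\big(\gamma+[\theta]_++[r]_-\big).\label{up}
\end{align}
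\end{proposition}

To express the loss of energy, we cut functions off where a falling particle reaches speed of order $\gamma^{-1/2}$. For $\gamma\in[R^{-2},1]$, set $s_\gamma(x)\triangleq\varrho(-\gamma U(x))$.

\begin{lemma}\label{ledge}
We have $\|g_\ell\|+\|g_\ell'\|\lesssim1$ and $\|\theta_\ell\|^2+\|\chi_\ell\|^2\lesssim\log R$. The function $s_\gamma$ vanishes near $0$ and equals $1$ on the support of $g_\ell$, and
\[
\ip{\chi_\ell}g\asymp c_+,\qquad\ip{\mathbf 1_{x>0}\,s_\gamma\chi_\ell}g\asymp c_- .
\]
If $\lambda\ge1$ and $\varphi\in\{\theta_\ell,\chi_\ell\}$, then $\gamma\|s_\gamma\partial_v\varphi\|^2+[v\,s_\gamma'\,\varphi]_-\lesssim1$.
\end{lemma}

Appendix \ref{sD} proves these statements and deduces Theorem \ref{sharp}.

\section{Discussion}

No persistence is best for all targets. Among the two extremes, full refreshment has the smaller worst-case loss: it is always within a factor of order $\kappa^{1/3}$ of the best persistence, whereas the Langevin diffusion can lose $\kappa^{1/2}/\log\kappa$. This does not contradict \cite{RV}, whose targets are strongly log-concave. It does give a reason to keep both kinds of refreshment available, as MALT does.

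Our results concern continuous time and ignore discretization. The bounds on $\tau_0$ in Theorem \ref{sharp} leave a logarithmic gap. The examples also have a very large dimension, at least exponential in $\kappa$, because the ledges must be populated. They settle the dimension-free comparison, but we have not determined the exponents in a fixed dimension.

\appendix

\section{Table of notations}\label{sA}
\begin{center}
\begin{tabular}{|c|c|l|}\hline
Notation&Section&Meaning\\\hline
$\alpha,\ \gamma,\ \lambda$&1&Persistence, damping, intensity $\lambda=\gamma/(1-\alpha)$\\
$t(\alpha,\gamma),\ \tau_\alpha$&1&Relaxation time, and its tuned and rescaled value\\
$\A,\ N,\ H$&1, 2&Liouville operator, $\nabla_{\bv}^*\nabla_{\bv}$, $\nabla_{\bx}^*\nabla_{\bx}$\\
$\psi,\ \cE$&2&Refreshment multiplier, variational form\\
$g,\ S[\varphi]$&4&Coupling function, normalized sum over the bath\\
$[\,\cdot\,]_\pm$&4&Upper bounds for the two terms of $\cE$; see \eqref{pm}\\
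$\bar S[\varphi]$&D&$S[\varphi]-y\ip\varphi g$\\\hline
\end{tabular}
\end{center}

\section{Proofs of Section 2}\label{sB}

The space $C_c^\infty$ is a core for $H$ on $\R^d$ and for $H+N$ on $\R^{2d}$; see \cite[Chapter 3]{BGL}. It is also a core for $\cL$. For $\alpha=1$ this is \cite[Proposition 5.5]{HN}. For $\alpha<1$, the Hamiltonian flow preserves $C_c^\infty$ and $\psi$ is bounded.

We use the following result of Wei \cite[Theorem 1.3]{Wei}. Suppose that $\cL$ generates a contraction semigroup on a complex Hilbert space, and that $\|(i\xi-\cL)w\|\ge\nu\|w\|$ for all $\xi\in\R$ and all $w$ in its domain. Then $\|e^{t\cL}\|\le e^{\pi/2-\nu t}$.

\subsection{Proof of Proposition \ref{var}}

Write $w^+$ and $w^-$ for the even and odd parts of $w$.

(i) For admissible $u$ and real $w\in C_c^\infty$, we have $\ip u{-\cL w}=\ip u{\psi w^+}+\ip{\A u}{w^-}$. Hence
\[
\ip u{-\cL w}^2\le\cE(u)\,\|\psi^{1/2}w\|^2=\cE(u)\,\ip w{-\cL w}.
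\]
The inequality between the outer terms extends to the domain of $\cL$. We may assume that $u$ is centered and that $t=t(\alpha,\gamma)$ is finite. Take $w=\int_0^\infty\mathbf P^su\,\dd s$. Then $-\cL w=u$ and $\|w\|\le t\|u\|\sum_{k\ge0}e^{-k}\le2t\|u\|$, which proves (i).

(ii) We first show that $C\ge1/(2\gamma)$. On half of the unit ball around any $\bx$, we have $\Phi\le\Phi(\bx)+M/2$. Since $e^{-\Phi}$ is integrable, $\Phi$ tends to infinity at infinity. Let $u^j=f_j(\Phi+|\bv|^2/2)$, where $f_j$ is smooth, $0\le f_j'\le1$, $f_j'=1$ on $(-\infty,j]$, and $f_j=0$ on $[j+1,\infty)$. Then $u^j\in C_c^\infty$ and $\A u^j=0$. Conditioning on $\bx$ and using Fatou's lemma for the variance, we obtain
\begin{equation}\label{energy}
\cE(u^j)\le\gamma\|\nabla_{\bv}u^j\|^2\le\gamma d,\qquad\liminf_j\Var(u^j)\ge\Var(|\bv|^2/2)=d/2 .
\end{equation}
This gives $C\ge1/(2\gamma)$.

Now let $w$ be a complex function in $C_c^\infty$ minus its mean, with $\|w\|=1$. Set $f=(i\xi-\cL)w$ and $\epsilon=\|f\|$. We claim that $\epsilon\ge1/(8C)$. This is clear if $\epsilon>\gamma/4$, so assume that $\epsilon\le\gamma/4$.

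We have $\|\psi^{1/2}w\|^2=\operatorname{Re}\ip wf\le\epsilon$, hence $\|w^-\|^2\le1/4$. The flip commutes with $\psi$ and anticommutes with $\A$, so $\ip{w^+-w^-}{\cL w}$ is real. Taking the imaginary part of $\ip{w^+-w^-}f$ gives
\[
|\xi|\,\big(\|w^+\|^2-\|w^-\|^2\big)\le\epsilon,
\]
and therefore $|\xi|\le2\epsilon$. The odd part of the equation reads $\A w^+=\psi w^-+(i\xi w^--f^-)$, and
\[
\|\psi^{-1/2}(i\xi w^--f^-)\|\le2\epsilon/\sqrt\gamma\le\sqrt\epsilon .
\]
By Minkowski's inequality, $\cE(w^+)^{1/2}\le\|\psi^{1/2}w\|+\sqrt\epsilon\le2\sqrt\epsilon$. The hypothesis, applied to real and imaginary parts, yields $3/4\le\|w^+\|^2\le4C\epsilon$. This proves the claim.

Wei's theorem, on the space of centered functions, now gives $t(\alpha,\gamma)\le8C(1+\pi/2)\le21C$. \qed

\subsection{Proof of Lemma \ref{dms}}

For $\phi\in C_c^\infty(\R^d)$, we have $\A\phi=\bv\cdot\nabla\phi$ and $\A^2\phi=-H\phi+(\bv\bv^\top-\mathbf I_d):\nabla^2\phi$. The last term has Hermite degree two and squared norm $2\|\nabla^2\phi\|^2$. Bochner's identity gives $\|\nabla^2\phi\|^2\le D$, where $D\triangleq\|H\phi\|^2+\beta\|\nabla\phi\|^2$. From $\ip{\A u}{\A\phi}=-\ip u{\A^2\phi}$, we get
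\[
\ip{u_0}{H\phi}\le\big(\beta^{-1/2}\|(\A u)_1\|+\sqrt2\,\|u_2\|\big)\sqrt D .
\]
This extends to the domain of $H$. For $\phi=(\beta+H)^{-1}u_0$ the left side equals $D$, and the claim follows. \qed

\subsection{Proof of Proposition \ref{known}}

Apply Proposition \ref{var}(i) to the functions in \eqref{energy}, and to functions $\phi(\bx)$, for which $\cE(\phi)=\|\nabla\phi\|^2/\gamma$. This gives the first bound of \eqref{easy}, and hence $\tau_\alpha\ge\sqrt{\kappa/8}$.

For even $u\in C_c^\infty$, we have $\|(\A u)_1\|^2\le\gamma\,\cE(u)$. With Lemma \ref{dms},
\begin{equation}\label{fast}
\|u_\perp\|^2\le\frac{\cE(u)}\gamma,\qquad
\ip{u_0}{H(\beta+H)^{-1}u_0}\le\Big(\frac{2\gamma}\beta+\frac4\gamma\Big)\cE(u).
\end{equation}
By the Poincar\'e inequality, the scalar product is at least $m\Var(u_0)/(m+\beta)$. Apply Proposition \ref{var}(ii) with $\beta=\gamma^2=M$, or with $\beta=\gamma^2=m$ when $\Phi$ is convex. \qed

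\section{Proofs of Section 3}\label{sC}

\subsection{Proof of Theorem \ref{comp}(i)}

Let $\rho=\sqrt{(1-\alpha)/(1-\alpha')}$. By \eqref{psi}, the multipliers for $(\alpha,\rho\gamma)$ and $(\alpha',\gamma)$ have a ratio in $[1/(2\rho),2\rho]$ at every $k\ge1$. The same holds for their inverses, and therefore for the two forms. Proposition \ref{var} yields
\begin{equation}\label{simple}
\rho^{-1}\,t(\alpha',\gamma)\lesssim t(\alpha,\rho\gamma)\lesssim\rho\,t(\alpha',\gamma).
\end{equation}
Take the infimum over $\gamma$. \qed

\subsection{Proof of Theorem \ref{comp}(ii)}

By \eqref{easy}, $\tau_\alpha\lesssim\kappa\lesssim\tau_0^2$. For the other bound, rescale so that $M=1$, fix $\gamma$, and write $t=t(\alpha,\gamma)$. We must show that $\tau_0\lesssim t^{3/2}$.

If $\gamma>1$, then $t\ge\kappa/2\ge1/2$ and $\tau_0\lesssim\kappa$, which suffices. If $\gamma\le1$, it is enough to prove $\tau_0\lesssim\gamma^{-1/2}t$, because $t\ge1/(4\gamma)$. When $\lambda<1$, this follows from \eqref{simple} with persistences $0$ and $\alpha$, since $1/(1-\alpha)<1/\gamma$.

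There remains the case $\gamma\le1\le\lambda$, in which
\begin{equation}\label{vartheta}
\vartheta(k)\triangleq\frac{\gamma k}{1+\gamma k}\lesssim\psi(k)\le\gamma k .
\end{equation}
Let $u\in C_c^\infty$ be even, and set
\[
X\triangleq\|u_\perp\|^2+\gamma^{-1}\|\A u\|^2=\gamma^{-1/2}\cE_{0,\sqrt\gamma}(u),\qquad
J\triangleq\big(1+\gamma(H+N)\big)^{-1},\qquad w\triangleq Ju .
\]
The operator $J$ preserves Hermite degrees. Write $\nabla=(\nabla_{\bx},\nabla_{\bv})$. Functional calculus and Lemma \ref{dms} give
\begin{equation}\label{smooth}
\|u-w\|^2+\gamma\|\nabla w\|^2=\ip u{(1-J)u}\le\|u_\perp\|^2+\ip{u_0}{H(1+H)^{-1}u_0}\le5X .
\end{equation}

\emph{The commutator.} We have $\nabla_{\bv}\A=\A\nabla_{\bv}+\nabla_{\bx}$ and $\nabla_{\bx}\A=\A\nabla_{\bx}-\nabla^2\Phi\,\nabla_{\bv}$. Let $\mathbf B=\mathbf I_d-\nabla^2\Phi$, which has norm at most $2$. For $f,h\in C_c^\infty$,
\begin{equation}\label{comm}
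\ip{(H+N)f}{\A h}+\ip{\A f}{(H+N)h}=\ip{\nabla_{\bx}f}{\mathbf B\nabla_{\bv}h}+\ip{\nabla_{\bv}f}{\mathbf B\nabla_{\bx}h}.
\end{equation}
Moreover, $\A=\nabla_{\bv}^*\nabla_{\bx}-\nabla_{\bx}^*\nabla_{\bv}$. Bochner's identity gives $\|\nabla_{\bx}^*F\|^2\le\|\nabla_{\bx}F\|^2+\|F\|^2$ for vector fields $F$, and likewise in $\bv$. Since $\|\nabla_{\bx}\nabla_{\bv}f\|^2=\ip{Hf}{Nf}$, it follows that $\|\A f\|\lesssim\|(1+H+N)f\|$.

Thus \eqref{comm} and the antisymmetry of $\A$ extend to the domain of $H+N$, and $w$ is admissible. Taking $f=w$ and $h=J\phi$, we get, for any $\phi\in\LL_2(\Pi_*)$,
\begin{equation}\label{three}
\ip{\A w}\phi=\ip{\A u}{J\phi}+\gamma\ip{\nabla_{\bx}w}{\mathbf B\nabla_{\bv}J\phi}+\gamma\ip{\nabla_{\bv}w}{\mathbf B\nabla_{\bx}J\phi}.
\end{equation}

\emph{The three terms.} Let $\phi$ be odd, with $\ip\phi{\vartheta(N)\phi}=1$. Then $\gamma\|J\phi\|^2\le\gamma\|\nabla_{\bv}J\phi\|^2\le1$. The first term of \eqref{three} is therefore at most $\sqrt X$. By \eqref{smooth}, the second is at most $2\sqrt{5X}$.

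Since $\mathbf B$ depends only on $\bx$, the third term couples $\phi_k$ only to $w_{k+1}$. For $k\ge1$,
\[
\|\nabla_{\bv}w_{k+1}\|^2\le2k\|u_{k+1}\|^2,\qquad\gamma\|\nabla_{\bx}J\phi_k\|^2\le\frac{\|\phi_k\|^2}{1+\gamma k}.
\]
The third term is thus at most $2\sum_{k\ge1}\sqrt{2\vartheta(k)}\,\|u_{k+1}\|\,\|\phi_k\|\le2\sqrt{2X}$.

\emph{Conclusion.} By duality, $\|\vartheta(N)^{-1/2}\A w\|^2\lesssim X$. With \eqref{vartheta} and \eqref{smooth}, this gives $\cE_{\alpha,\gamma}(w)\lesssim X$. Proposition \ref{var}(i) and the bound $t\ge1/4$ yield
\[
\Var(u)\le2\Var(w)+10X\lesssim tX=\gamma^{-1/2}\,t\,\cE_{0,\sqrt\gamma}(u).
\]
By Proposition \ref{var}(ii), $t(0,\sqrt\gamma)\lesssim\gamma^{-1/2}t$. \qed

\section{Proofs of Section 4}\label{sD}

Write $\delta=b-|x|$. We have $\sqrt{b^2+(x^2-b^2)^2}\asymp(b+|x|)(1+|\delta|)$, and the derivative of this square root is at most $2|x|$ in absolute value. Hence
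\begin{equation}\label{U}
|U''|\lesssim1,\qquad|U'(x)|\asymp\frac{|x|(1+|\delta|)}{b+|x|},\qquad|U(x)|\asymp|\delta|(1+|\delta|),
\end{equation}
and $U$ has the sign of $-\delta$.

\subsection{Proof of Lemma \ref{ledge}}

For a function of $(x,v)$, we have $Z\pi_*(\varphi)=(2\pi)^{-1/2}\iint\varphi\,e^{-E}\dd x\,\dd v$. On the support of $g_\ell$, we have $|U|\le1$ and $|\delta|\lesssim1$. This gives the bounds on $g_\ell$ and $g_\ell'$, and shows that $s_\gamma=1$ there. Since $-\gamma U(0)\gtrsim R^2$, the function $s_\gamma$ vanishes near $0$.

Let $\varphi\in\{\theta_\ell,\chi_\ell\}$. It vanishes on $\{E\le-1\}$. The set $\{s\ge0:|E-s^2/2|\le1\}$ has length at most $2$, so $|\varphi|\lesssim\sqrt Z$ and $|\partial_v\varphi|\lesssim\sqrt Z(1+|v|)$. The Gaussian tail bound and \eqref{U} give, for $k\in\{0,2\}$ and an absolute $c>0$,
\begin{equation}\label{hot}
\int_{\{E\ge-1\}}(1+|v|)^ke^{-E}\,\dd v\lesssim
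\begin{cases}(1+\delta)^{k-1},&\delta\ge0,\\ e^{-c|\delta|},&\delta<0.\end{cases}
\end{equation}
Integrating in $x$ with $k=0$ yields $\|\varphi\|^2\lesssim\log R$.

The cutoff $s_\gamma$ is supported in $\{\delta\lesssim\gamma^{-1/2}\}$. Its derivative is supported in $\{\delta\asymp\gamma^{-1/2}\}$, and $|s_\gamma'|\lesssim\sqrt\gamma$. So \eqref{hot} gives
\[
\gamma\|s_\gamma\partial_v\varphi\|^2\lesssim1,\qquad\|v\,s_\gamma'\,\varphi\|^2\lesssim1,\qquad\|s_\gamma'\,\varphi\|^2\lesssim\gamma .
\]
Multiplication by $v$ equals $\partial_v+\partial_v^*$, so $\|vf\|\le2\|(1+N)^{1/2}f\|$. By duality, $\|(1+N)^{-1/2}(vf)\|\le2\|f\|$. This proves $[v\,s_\gamma'\,\varphi]_-\lesssim1$ when $\lambda\ge1$.

Finally, substituting $U(x)$ for $x$ shows that $\ip{\mathbf 1_{x>0}\chi_\ell}{g_\ell}=-\ip{\mathbf 1_{x<0}\chi_\ell}{g_\ell}$ is an absolute constant $c_*>0$. The function $g_o$ is orthogonal to all functions of $(x,v)$. Before $g$ is centered, the two scalar products of the lemma are thus $2c_*c_+$ and $c_*(c_-+c_+)$. Centering changes them by $O(c_+Z^{-1}\log R)$, which is negligible because $Z\ge2R^2$. \qed

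\subsection{Proof of Lemma \ref{reg}}

By Lemma \ref{ledge}, $\|\nabla g\|\asymp1$. The functions $g$ and $|\nabla g|^2$ are each the sum of a quadratic polynomial in $(z_1,z_2)$ and a smooth compactly supported function of $x$. On $\{Q\le2\}$, we therefore have $|\nabla S[g]|\lesssim1$. On the same set, $\nabla^2S[g]$, $\nabla Q$ and $\nabla^2Q$ have operator norms $O(n^{-1/2})$, with constants depending on $R$. For large $n$, it follows that
\begin{equation}\label{G}
|G|\le2KL,\qquad|\nabla G|\lesssim1,\qquad\|\nabla^2G\|_{\rm op}\lesssim1/(KL),
\end{equation}
with constants independent of $K$. Also $|\zeta|\le2L$, $|\zeta'|\le1$ and $|\zeta''|\lesssim1/L$.

Fix $y$, and let $W$ be the potential of the conditional law on $\R^{3n}$. We first consider its one-dimensional conditionals.
\begin{itemize}
\item In a coordinate $z_1$ or $z_2$, the curvature is at least $1/2$ if $K$ is large.
\item In a coordinate $x$, the potential is $U$ plus a function whose oscillation is at most $1$ for large $n$. Since $U'(x)\sgn x\gtrsim|x|\wedge1$, Muckenhoupt's criterion and the bounded perturbation lemma give a spectral gap $\gtrsim1$; see \cite[Chapter 4]{BGL}.
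\end{itemize}
All these gaps thus exceed an absolute $c_0>0$. By \eqref{G}, we can fix $K$ so that the off-diagonal part of $\nabla^2W$ has norm at most $c_0/2$.

We now use Helffer's argument; see \cite{Le}. Apply Bochner's identity in $\R^{3n}$, and then in each coordinate:
\[
\E_y(\Delta f-\nabla W\cdot\nabla f)^2\ge\sum_i\E_y\big[(\partial_i^2f)^2+\partial_i^2W\,(\partial_if)^2\big]-\frac{c_0}2\E_y|\nabla f|^2\ge\frac{c_0}2\E_y|\nabla f|^2 .
\]
The conditional law therefore has spectral gap at least $c_0/2$. In particular, $\Var(G\,|\,y)\lesssim1$. Now \eqref{two} follows from this gap and the formula
\[
(\E_y\phi)'=\E_y\partial_y\phi+\zeta'\operatorname{Cov}(\phi,G\,|\,y).
\]
Together with the Gaussian Poincar\'e inequality in $y$, \eqref{two} gives $m\gtrsim R^{-2}$. The test function $y$ gives $m\le R^{-2}$.

Lastly, the potential of $\Pi$ satisfies
\begin{equation}\label{force}
\partial_y\Phi=\frac y{R^2}-\zeta'(G-\E_yG),\qquad
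\partial_y^2\Phi=\frac1{R^2}-\zeta''(G-\E_yG)+(\zeta')^2\Var(G\,|\,y).
\end{equation}
The other blocks of the Hessian are $-\zeta'\nabla G$ and $\nabla^2W$. All blocks are bounded by absolute constants, so we may take $M\asymp1$. \qed

\subsection{The Gaussian limit of the bath}

From here on, limits are taken as $n\to\infty$ and then $L\to\infty$, with all else fixed. A random variable is $o(1)$ if all its absolute moments vanish in this limit. Set $\bar S[\varphi]\triangleq S[\varphi]-y\ip\varphi g$. It equals $S[\varphi]$ whenever $\varphi_0=0$, in particular for odd $\varphi$.

\begin{lemma}\label{limit}
For any finite family of functions $\varphi\in\cP$, the vector $(y,p,(\bar S[\varphi])_\varphi)$ converges under $\Pi_*$, in law and in moments, to a centered Gaussian vector. Its three blocks are independent, with covariances $R^2$, $1$ and $\operatorname{Cov}_{\pi_*}(\varphi,\varphi')$. Moreover,
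\[
|\nabla_{\bv}S[\varphi]|^2=\|\nabla_{\bv}\varphi\|^2+o(1),\qquad
\A S[\varphi]=\bar S[\A\varphi]+o(1),\qquad
\A p=-\frac y{R^2}+\bar S[g]+o(1).
\]
\end{lemma}

\begin{proof}
Fix $L$. Given $y$, the density of the bath with respect to $\pi_*^{\otimes n}$ is bounded uniformly in $n$ and $y$. Under $\pi_*^{\otimes n}$, the sums $S[\varphi]$ obey the central limit theorem, and empirical averages obey the law of large numbers; in particular $Q\to1/2$. All their moments are bounded in $n$.

Given $y$, the sums therefore converge, with moments, to a Gaussian family $\Gamma[\varphi]$ whose law is tilted by $\exp\{\zeta(y)\,\iota_{KL}(\Gamma[g])\}$. The tilt does not affect the components orthogonal to $\Gamma[g]$. Its normalizing constant is at least $1$, by Jensen's inequality and because $\iota_{KL}(-s)=-\iota_{KL}(s)$. The tilted density of $\Gamma[g]$ at $s$ is thus at most $e^{|ys|}$ times the Gaussian density. Splitting at $|s|=4\|g\|^2|y|$ shows that its $k$-th moment is $O(1+|y|^k)$, uniformly in $L$.

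As $L\to\infty$, the tilt becomes $e^{y\Gamma[g]}$, which shifts $\Gamma[\varphi]$ by $y\ip\varphi g$. Dominated convergence in $y$ proves the first statement. It also gives
\[
G=S[g]+o(1),\qquad\E_yG=y\|g\|^2+o(1),\qquad\zeta=y+o(1),\qquad\zeta'=1+o(1).
\]
The formula for $\A p$ follows from \eqref{force}. The formula for $|\nabla_{\bv}S[\varphi]|^2$ is the law of large numbers.

Finally, $\A S[\varphi]=S[\A\varphi]+\zeta\,\nabla G\cdot\nabla_{\bv}S[\varphi]$. The gradient $\nabla G$ is bounded, and equals $\nabla S[g]$ with probability tending to one. By the law of large numbers, the last term is $y\ip{\nabla g}{\nabla_{\bv}\varphi}+o(1)$. Gaussian integration by parts gives $\ip{\nabla g}{\nabla_{\bv}\varphi}=\ip{\A g}\varphi=-\ip g{\A\varphi}$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{transfer}}

By \eqref{psi},
\begin{equation}\label{pm}
\|\psi^{1/2}u\|^2\le[u]_+,\qquad\|(\gamma+\psi)^{-1/2}u\|^2\lesssim[u]_-\le2\|u\|^2/\gamma .
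\end{equation}
Hence $\cE(u)\lesssim[u]_++[\A u]_-$ for admissible $u$. The four norms entering $[\,\cdot\,]_\pm$ do not depend on $\alpha$. We take limits only of such norms and of scalar products, so the choice of $L$ and $n$ is uniform in $\alpha$.

\emph{Step 1: a slow variable.} Set $Y\triangleq S[\chi_o]$. Since $\ip{\chi_o}g=1$, we have $Y=y+\bar S[\chi_o]$. In the limit, $Y$ is Gaussian with variance $R_1^2\triangleq R^2+2$.

Let $F$ be a polynomial and $\varphi\in\cP$. Suppose that $F$ is constant, or that $\varphi$ depends only on $(x,v)$. We claim that
\begin{equation}\label{dual}
\big[F(Y)\bar S[\varphi]\big]_-\le\|F(Y)\|^2\,[\varphi]_-+o(1).
\end{equation}
The function $\eta=(1+N)^{-1}\varphi$ belongs to $\cP$, by Mehler's formula. In both cases, $F(Y)$ does not depend on the velocities that enter $S[\eta]$. Therefore
\[
F(Y)\bar S[\varphi]=F(Y)\bar S[\eta]+\nabla_{\bv}^*\big(F(Y)\nabla_{\bv}S[\eta]\big).
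\]
Also, $F(Y)$ is asymptotically independent of $\bar S[\eta]$ and $\bar S[\varphi]$. Now \eqref{dual} follows from Lemma \ref{limit} and the two relations
\[
\|(1+N)^{-1/2}(f_1+\nabla_{\bv}^*f_2)\|^2\le\|f_1\|^2+\|f_2\|^2,\qquad
\|\eta\|^2+\|\nabla_{\bv}\eta\|^2=\|(1+N)^{-1/2}\varphi\|^2 .
\]

\emph{Step 2: the lower bound.} Take $u=S[\chi]$, so that $u_\perp=S[\chi_\perp]$. By Lemma \ref{limit},
\[
\Var(u)\to R^2\ip\chi g^2+\Var_{\pi_*}(\chi),\qquad\|u_\perp\|\to\|\chi_\perp\|,\qquad\|\nabla_{\bv}u\|\to\|\nabla_{\bv}\chi\| .
\]
The same lemma and \eqref{dual} with $F=1$ give $[\A u]_-\le[\A\chi]_-+o(1)$. The error is absorbed, because $[\chi]_+\ge\gamma\|\chi_\perp\|^2>0$. Proposition \ref{var}(i) yields \eqref{low}.

\emph{Step 3: reduction to polynomials.} Let $u$ be any even function in $C_c^\infty$ minus its mean. Set $\phi=M(M+H)^{-1}u_0$. By \eqref{fast},
\[
\|u_0-\phi\|^2+M^{-1}\|\nabla\phi\|^2=\ip{u_0}{H(M+H)^{-1}u_0}\lesssim\cE(u)/\gamma .
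\]
Let $(h_k)$ be the orthonormal Hermite polynomials. Truncate the expansion of $\E_y\phi$ to
\[
f(y)=\sum_{1\le k\le R^2}f_k\,h_k(y/R).
\]
The truncation error has norm at most $\|(\E_y\phi)'\|$. By \eqref{two} and \eqref{fast},
\[
\|u-f(y)\|^2+\|f'\|^2\lesssim\cE(u)/\gamma .
\]
The polynomial $f$ lies in a finite-dimensional space that does not depend on $n$ or $L$. All the limits below are therefore uniform in $u$, relative to $\|f\|$.

Define $\tilde f(Y)=\sum_kf_kh_k(Y/R_1)$. In the limit,
\[
\|f(y)-\tilde f(Y)\|^2\to2\sum_kf_k^2\big(1-(R/R_1)^k\big)\le2\|f'\|^2,\qquad
\|\nabla_{\bv}\tilde f(Y)\|^2\to\frac2{R_1^2}\sum_kkf_k^2\le2\|f'\|^2 .
\]
Since $\|f\|\le R\|f'\|$, the errors are absorbed. The function $w\triangleq u-\tilde f(Y)$ thus satisfies
\begin{equation}\label{w}
\|(\gamma+\psi)^{1/2}w\|^2\lesssim\cE(u).
\end{equation}

\emph{Step 4: a dual test function.} Set
\[
P\triangleq p-S[\theta],\qquad V\triangleq S[\A\chi_o],\qquad
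F(Y)\triangleq R_1\sum_k\frac{f_k}{\sqrt k}\,h_{k-1}(Y/R_1),\qquad\sigma\triangleq F(Y)P .
\]
The function $\sigma$ is odd. Lemma \ref{limit} gives $\A Y=V+o(1)$ and $\A P=-y/R^2-\bar S[r]+o(1)$, so that
\begin{equation}\label{As}
\A\sigma=F'(Y)VP-F(Y)\,y/R^2-F(Y)\bar S[r]+o(1)\|f\| .
\end{equation}
The following facts hold in the Gaussian limit.
\begin{itemize}
\item By parity, $(V,P)$ is independent of $(y,Y)$. Moreover $\E V^2=2\omega^2$, $\E P^2=1+\|\theta\|^2$, and
\[
\E[VP]=-\ip{\A\chi_o}\theta=\ip{\chi_o}{g+r}=1 .
\]
\item By the Hermite recursions, $\E[\tilde f'(Y)F(Y)]=\|f\|^2$, $\|F(Y)\|\le R_1\|f\|$ and $\|F'(Y)\|\le\|f\|$.
\item We have $YF(Y)=R_1^2\,(\tilde f+F')(Y)$. The variable $y-R^2Y/R_1^2$ is independent of $Y$, with variance at most $2$. Hence $\|yF(Y)\|\lesssim R^2\|f\|$.
\end{itemize}
With \eqref{pm}, \eqref{dual} and \eqref{As}, these facts give
\[
\|(\gamma+\psi)^{-1/2}\A\sigma\|^2\lesssim\Big(\frac{1+\omega^2\|\theta\|^2}\gamma+R^2[r]_-\Big)\|f\|^2 .
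\]
Next, $\|\theta\|\le\|\nabla_{\bv}\theta\|$ because $\theta$ is odd. The same facts and the product rule give
\begin{gather*}
\|\nabla_{\bv}(F(Y)p)\|\lesssim R\|f\|,\qquad\|F(Y)S[\theta]\|\lesssim R\|f\|\,\|\theta\|,\\
\|\nabla_{\bv}(F(Y)S[\theta])\|\lesssim R\|f\|\,\|\nabla_{\bv}\theta\| .
\end{gather*}
By \eqref{pm}, $\|\psi^{1/2}\sigma\|^2\lesssim R^2(\gamma+[\theta]_+)\|f\|^2$.

Let $B$ be the right side of \eqref{up}. Using \eqref{w} and the Cauchy--Schwarz inequality,
\[
(1+o(1))\|f\|^2=\ip{\A\tilde f(Y)}\sigma=\ip{\A u}\sigma+\ip w{\A\sigma}\lesssim\sqrt{B\,\cE(u)}\,\|f\| .
\]
Therefore $\|u\|^2\lesssim\|w\|^2+\|f\|^2\lesssim B\,\cE(u)$. Proposition \ref{var}(ii) yields \eqref{up}. \qed

\subsection{Proof of Theorem \ref{sharp}}

By Lemma \ref{reg}, $\kappa\asymp R^2$ and $\tau_\alpha\asymp\inf_\gamma t(\alpha,\gamma)$. By \eqref{easy}, $t(\alpha,\gamma)\gtrsim R^2$ when $\gamma\notin[R^{-2},1]$. By Proposition \ref{var}, changing $\gamma$ by a factor of at most $2$ changes $t(\alpha,\gamma)$ by at most an absolute factor.

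For the lower bounds, it thus suffices to consider powers of $1/2$ in $[R^{-2},1]$. Proposition \ref{transfer} is then applied finitely many times, and a single pair $(L,n)$ serves throughout. We also record that $\|\theta_o\|=\|\nabla_{\bv}\theta_o\|\lesssim1/\omega$.

\emph{Lower bound for $\alpha\ge1-1/T_1$.} If $\gamma<1/T_1$, use \eqref{easy}. Otherwise $\lambda\ge1$. Take $\chi=\mathbf 1_{x>0}s_\gamma\chi_\ell$, so that $\A\chi=\mathbf 1_{x>0}\,v\,s_\gamma'\chi_\ell$. Multiplication by a function of $x$ commutes with $N$, so Lemma \ref{ledge} gives $[\chi]_++[\A\chi]_-\lesssim1$. By \eqref{low}, $t(\alpha,\gamma)\gtrsim R^2c_-^2=T_1$.

\emph{Upper bound for $\alpha\ge1-1/T_1$.} Choose $\gamma=c_-^2\omega^2\le1$. By \eqref{par},
\[
\gamma=\frac{T_1}{R^2}\wedge\frac{T_1^2}{T_0^2}\ge\frac1{T_1}.
\]
This is where the hypothesis $T_0\le T_1^{3/2}$ is used. In particular, $\gamma\ge R^{-2}$ and $\lambda\ge1$. By \eqref{alg}, we may take
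\[
\theta=\theta_o+(c_-+c_+\sgn x)\,s_\gamma\theta_\ell,\qquad r=(c_-+c_+\sgn x)\,v\,s_\gamma'\theta_\ell .
\]
Lemma \ref{ledge} gives
\[
\|\theta\|^2\lesssim\omega^{-2}+c_-^2\log R,\qquad[\theta]_++[r]_-\lesssim\gamma\omega^{-2}+c_-^2=2c_-^2 .
\]
By \eqref{up}, $t(\alpha,\gamma)\lesssim\gamma^{-1}+\log R+R^2c_-^2\lesssim T_1$.

\emph{Lower bound for $\alpha=0$.} Here $\lambda=\gamma\le1$. Applying \eqref{low} to $\chi_\ell$ and to $\chi_o$ gives
\[
t(0,\gamma)\gtrsim\frac{R^2c_+^2}{\gamma\log R},\qquad
t(0,\gamma)\gtrsim\frac{R^2}{\gamma+\omega^2/\gamma}\gtrsim R^2\Big(1\wedge\frac\gamma{\omega^2}\Big).
\]
If $\gamma\ge\omega^2$, the second bound is $R^2\ge T_0$. Otherwise, the geometric mean of the two bounds is $R^2c_+/(\omega\sqrt{\log R})=T_0/\sqrt{\log R}$.

\emph{Upper bound for $\alpha=0$.} Choose $\gamma=c_+\omega$, $\theta=\theta_o+c_-\theta_\ell$ and $r=-c_+\sgn(x)\,g_\ell$. Then $\|\theta\|^2\lesssim\omega^{-2}\log R$, $[\theta]_+\le\gamma\|\theta\|^2$ and $[r]_-\lesssim c_+^2/\gamma$. Since $c_+\ge1/R$, \eqref{up} gives
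\[
t(0,\gamma)\lesssim\Big(\frac1{c_+\omega}+\frac{R^2c_+}\omega\Big)\log R\le2\,T_0\log R .
\]
This completes the proof. \qed

\end{document}
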